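# A Canonical Move: 2×2 Games with Restarts Reproduce the Value of Every Matrix Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear programming reduces to matrix games. We show that, as far as values are concerned, matrix games reduce in turn to the smallest of them. For every $m$ and $n$ there is a finite game tree with chance moves, independent of the payoffs, in which the players only ever choose simultaneously between two actions and observe all past moves. Each leaf either names a cell of an $m\times n$ matrix or restarts play. For *every* real payoff matrix, the resulting recursive game has *exactly* the value of that matrix. The reason is that the sign of the value is given by a single formula built from sums, positive multiples and values of $2\times2$ games, with no subtraction. In particular, variables can be eliminated from strict linear inequalities by steps that are all monotone in the data. The proof gives no bound on the size of the tree.

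Keywords: Matrix games, recursive games, linear programming, equivalence.

JEL Codes: C61, C72, C73.

## 1 Introduction

The reduction of linear programming (LP) to matrix games began with Dantzig (1951) and was repaired by Adler (2013). Brooks and Reny (2023) gave a canonical game whose every equilibrium resolves the LP problem, and von Stengel (2024) and Adler and von Stengel (2026) give other games with this property. All these reductions end at one simultaneous move in which the number of actions grows with the problem. They leave open whether such a move can itself be reduced. Is each larger matrix game a new object, or can all of them be assembled from one?

Some simultaneity is needed for an exact reduction. The value of a finite tree with perfect information is piecewise linear in its payoffs, and the value of a $2\times2$ game is not. A $2\times n$ game can be assembled from $2\times2$ games, because the column player loses nothing by first naming two columns (Shapley and Snow, 1950).

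From $3\times3$ onward, the natural constructions fail. If the players announce their actions one bit at a time, the early bits inform the opponent. The classical determinant formulas for the value are of no use either. The value of a game is nondecreasing in each continuation value, so a game can never subtract one intermediate result from another.

We prove that the $2\times2$ move nevertheless suffices, provided that play may be restarted as in the recursive games of Everett (1957). For each size of matrix, one finite tree of chance moves and $2\times2$ moves reproduces the value of every real payoff matrix of that size. Consequently, every finite discounted zero-sum stochastic game can be played with two actions at a time without changing its value, if discounting is applied once per original stage. The equivalence concerns zero-sum values. We do not claim that it preserves the players' strategic possibilities in any stronger sense.

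The closest results we know are of three kinds. Monotone value operators can be represented by games of perfect information with infinitely many actions, and approximated by finite ones (see Akian, Gaubert and Hochart, 2018). Oliveira and Pudlák (2019) compare linear programs with small monotone gates on Boolean inputs, where a representation always exists and the issue is its size. Gordon et al. (2010) show that exchanging a few bits simultaneously does not suffice for fair cryptographic computation. Our representation is finite, exact, and valid on all real inputs.

## 2 Preliminaries

For a matrix $M$ over an ordered field, $\operatorname{val}M$ is its value in mixed strategies when the row player maximizes. The value and optimal strategies exist in every ordered field (Gale, 1960). The value is nondecreasing and positively homogeneous, and adding a number to all entries adds that number to the value. If $a,d,N\ge0$ are not all zero, then

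$$
\operatorname{val}\begin{bmatrix}a&-N\\0&d\end{bmatrix}=\frac{ad}{a+d+N},\qquad
\operatorname{val}\begin{bmatrix}-a&N\\0&-d\end{bmatrix}=-\frac{ad}{a+d+N}. \tag{1}
$$

Indeed, the strategies proportional to $(d,a+N)$ and $(d+N,a)$ are equalizing in both games.

Fix $m$ and $n$. A *protocol* is a finite tree in which each inner node is either a chance move or a simultaneous choice by both players between two actions each. All moves are observed once made. Each leaf is labeled with a cell $(i,j)$ or with "restart." Given $M\in\mathbb R^{m\times n}$, the protocol is played in rounds until a cell $(i,j)$ is reached, and the row player then receives $M_{ij}$. A strategy is *stationary* if it behaves in the same way in every round.

A *formula* is a function of $M$ obtained from the entries $M_{ij}$ and the constant $0$ by finitely many of the following operations: adding two formulas, multiplying a formula by a positive real number, and taking the value of a $2\times2$ matrix of formulas. Maxima and minima are special cases of the last operation. Formulas are continuous, semialgebraic, nondecreasing and positively homogeneous. They can be evaluated in any ordered field containing $\mathbb R$.

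## 3 The Canonical Move

Our main result is the following.

**Theorem 1.** *For all $m$ and $n$ there is a protocol with the following property. For every $M\in\mathbb R^{m\times n}$ and every $\varepsilon>0$, the row player has a stationary strategy that, against every opposing strategy, ends play with probability one and yields an expected payoff of at least $\operatorname{val}M-\varepsilon$. The column player has a stationary strategy that likewise ends play and concedes at most $\operatorname{val}M+\varepsilon$.*

It follows from an algebraic statement.

**Theorem 2.** *For all $m$ and $n$ there is a formula $G$ such that $G(M)$ and $\operatorname{val}M$ have the same sign for every $M\in\mathbb R^{m\times n}$.*

*Proof of Theorem 1 from Theorem 2.* For every formula $G$ and all large $c$, there is a protocol one round of which has value $G(M)/c$ when a restart pays $0$. This follows by induction on $G$. A lottery with a restart increases $c$, a fair coin forms a sum, and a simultaneous move forms a $2\times2$ value.

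Take the protocol for the formula of Theorem 2. Put $v=\operatorname{val}M-\varepsilon$ and $\eta=G(M-v11^\top)/c>0$. Let the row player play, in every round, optimally for the payoffs $M_{ij}-v$ with restart payoff $0$. Whatever the history, a round then yields at least $\eta$ in expectation. It therefore ends play with probability at least $\eta/\max|M_{ij}-v|$. So play ends almost surely, and summing over rounds shows that the expected terminal payoff exceeds $v$. The argument for the column player is symmetric. □

The proof of Theorem 2 is by contradiction. If it fails, there are two matrices, with values of opposite sign, that no formula tells apart. We run Gaussian elimination on both, pivoting on the entry that carries the most weight under optimal play. The new entries are not formulas, but we show that suitable combinations of them are. These combinations eventually expose the difference between the two matrices.

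### 3.1 Two matrices that no formula separates

Let $F\supseteq\mathbb R$ be an ordered field and let $\alpha,\beta\in F^{m\times n}$. A *pair* is an element $p=(p(\alpha),p(\beta))$ of $F^2$. Operations and inequalities are coordinatewise, and elements of $F$ are regarded as pairs with equal coordinates. We use the following notation.

- $p=O(q)$ means that $|p|\le C|q|$ for some real $C$, and $p=o(q)$ means that this holds for every real $C>0$.
- $p\asymp q$ means that $p=O(q)$ and $q=O(p)$.
- If $p=c+o(1)$ with $c$ real, then $c$ is the *standard part* $\operatorname{st}p$.
- A pair is *tight* if its coordinates are nonzero and their quotient is $1+o(1)$.

Let $\Gamma$ be the set of pairs $(G(\alpha),G(\beta))$ with $G$ a formula. Both $\Gamma$ and $-\Gamma$ are closed under sums, positive real multiples and $2\times2$ values. A *ratio* is a quotient $P/N$ with $P\ge0$, $N>0$ and $P,-N\in\Gamma$. A *reverse ratio* is defined in the same way from $-\Gamma$.

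**Lemma 1.**

*(a) The product of ratios $P_1/N_1$ and $P_2/N_2$ is a ratio with numerator $P_1P_2/R$ and denominator $N_1N_2/R$, where $R=P_1+P_2+N_1+N_2$.*

*(b) If $P/N$ is a ratio, $0\le T\in\Gamma$, and $T,P=O(N)$, then $TP/N\in\Gamma$.*

*The same holds for reverse ratios and $-\Gamma$.*

*Proof.* Part (a) follows from the two identities in (1). For (b), take a real $\varepsilon>0$ with $\varepsilon T+\varepsilon P<N$. Apply (1) with diagonal entries $\varepsilon T$, $\varepsilon P$ and upper right entry $\varepsilon T+\varepsilon P-N$. □

**Lemma 2.** *If Theorem 2 fails, then there are $F$, $\alpha$ and $\beta$ with $\operatorname{val}\alpha>0>\operatorname{val}\beta$ such that:*

*(A) Every $g\in\Gamma$ with nonzero coordinates satisfies $g(\alpha)-g(\beta)\le\varepsilon(|g(\alpha)|+|g(\beta)|)$ for all real $\varepsilon>0$.*

*(B) The entries of $\alpha$ and $\beta$ are nonzero. If $g,g'\in\Gamma$ and $g>0$, then $g+g'$ has nonzero coordinates.*

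*Proof.* Say that $G$ *separates* $M$ from $M'$ if $G(M)>0>G(M')$. We begin with the usual two-point argument for lattices of functions (compare Madden, 1989). Suppose that finitely many formulas $G_i$ between them separate all real $M,M'$ with $\operatorname{val}M>0>\operatorname{val}M'$. Let $I$ range over the sets $\{i:G_i(M)>0\}$ with $\operatorname{val}M>0$. Then $\max_I\min_{i\in I}G_i$ has the right sign wherever the value is nonzero, and by continuity it vanishes elsewhere.

So no finite family suffices. By the compactness theorem of logic, there are $\alpha,\beta$ over a real closed field containing $\mathbb R$, with $\operatorname{val}\alpha>0>\operatorname{val}\beta$, that no formula separates.

Extend the field by algebraically independent positive elements that are smaller than all of its positive elements. Subtract them from the entries of $\alpha$, add them to those of $\beta$, and pass to the real closure. The signs of the values are unchanged, and by monotonicity there is still no separating formula. The entries of each matrix are now algebraically independent over $\mathbb R$.

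If (B) failed for formulas $g,g'$, the semialgebraic set $\{g>0,\ g+g'=0\}$ would therefore contain an open box. On this box $g=-g'$ would be both nondecreasing and nonincreasing, and hence a positive constant. This contradicts homogeneity. So (B) holds.

To obtain (A), we embed the field into a larger one in two different ways, one for each matrix. A real closed field containing $\mathbb R$ embeds over $\mathbb R$ into a field $\mathbb R((\Omega))$ of Hahn series, with $\Omega$ an ordered abelian group (Kaplansky, 1942). Let $V=\mathbb R_{>0}\times\Omega$ be the ordered multiplicative group of leading terms of positive series.

Let $W$ be the abelian group generated by two copies $V_1,V_2$ of $V$, identified along $\mathbb R_{>0}$, and a free generator $\kappa$. Call $v_1v_2$ *basic* if $v_i\in V_i$, $v_i\ge1$, and the $v_i$ are not both $1$. Let $C\subset W$ be the monoid generated by the basic elements and the elements

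$$
\left(\frac{[g(\beta)]_2}{\kappa\,[g(\alpha)]_1}\right)^{\operatorname{sgn}g}\qquad(g\in\Gamma,\ \ g>0\text{ or }g<0),
$$

where $[x]_i$ is the leading term of $|x|$ in $V_i$.

We claim that $C$ contains no inverse of a basic element. Otherwise a product of the displayed generators equals $(v_1v_2)^{-1}$ for some basic $v_1v_2$. The exponent of $\kappa$ is zero, so by Lemma 1(a) the product is $[r(\beta)]_2/[r(\alpha)]_1$, where $r$ is $1$ or a ratio $P/N$. The leading terms of $r(\alpha)$ and $r(\beta)$ are then $cv_1$ and $c/v_2$ for some real $c>0$. So $r(\alpha)>c'>r(\beta)$ for some real $c'$. Thus $r\ne1$, and $P-c'N$ separates $\alpha$ from $\beta$, a contradiction.

By Zorn's lemma, enlarge $C$ to a maximal monoid with the claimed property. It contains $x$ or $x^{-1}$ for every $x\in W$. If not, then $x^kc_1$ and $x^{-l}c_2$ are inverses of basic elements for some $k,l\ge1$ and $c_1,c_2\in C$, and hence so is $c_1^lc_2^k$.

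Thus $W/(C\cap C^{-1})$ is an ordered group into which $V_1$ and $V_2$ embed as ordered groups. They still embed after we factor out the elements that lie between $1/c$ and $c$ for all real $c>1$. In this last quotient $\mathbb R_{>0}$ is convex and divisible, so the quotient is a lexicographic product $\mathbb R_{>0}\times\Omega'$.

The two embeddings of $V$ have the form $(c,\gamma)\mapsto(c\chi_i(\gamma),\pi_i(\gamma))$. They induce ordered field embeddings $\sum c_\gamma t^\gamma\mapsto\sum c_\gamma\chi_i(\gamma)t^{\pi_i(\gamma)}$ into $F=\mathbb R((\Omega'))$. Apply the first to $\alpha$ and multiply by the monomial that represents $\kappa$. Apply the second to $\beta$. The signs of the values and of all formulas are preserved, and so is (B). The displayed generators give (A) when the coordinates of $g$ have the same sign. Otherwise $g(\alpha)<0<g(\beta)$, and (A) is trivial. □

From now on, $F$, $\alpha$ and $\beta$ are as in Lemma 2.

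### 3.2 Increasing expressions

Let $S$ be a finite indexed family of tight elements of $\Gamma$. A *monomial* in $S$ with *exponent* $k\in\mathbb Z^S$ is a pair

$$
u=c\prod_{s\in S}|s|^{k_s\operatorname{sgn}s},\qquad c>0\text{ real}.
$$

Its *degree* is $\sum_s k_s\operatorname{sgn}s$. Monomials are tight. By Lemma 1(a), a monomial of degree zero with $k\ne0$ is a ratio if $k\ge0$, and a reverse ratio if $k\le0$.

Let $\xi_1,\dots,\xi_r$ be $o(1)$, each the product of a monomial of degree $-1$ and an element of $\Gamma$. An *expression* is a finite formal sum of terms $\pm u$ and $\pm u\xi_i$, where each $u$ is a monomial of degree zero that is $O(1)$. Its *$S$-gradient* is the vector $\sum\pm(\operatorname{st}u)\,k(u)$, summed over the terms $\pm u$, where $k(u)$ is the exponent of $u$. Its *$\xi_i$-slope* is $\sum\pm\operatorname{st}u$, summed over the terms $\pm u\xi_i$.

An expression is *increasing* if its value is $o(1)$ and its $S$-gradient and all its slopes are strictly positive. Such an expression may contain subtractions. The next lemma removes them at the cost of a positive factor.

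**Lemma 3.** *Let $S$ be nonempty and let $\varphi_1,\dots,\varphi_q$ be increasing. Then there are tight $P,N>0$ with $P,-N\in\Gamma$, a real $c>0$, and a monomial $Z$ of degree zero with strictly positive exponent, such that every $N\varphi_j$ belongs to $\Gamma$ and has nonzero coordinates, and*
$$ZP/N=1+c\varphi_1.$$

*Proof.* The exponents of the degree-zero monomials $u\asymp1$ form a lattice, and the $S$-gradients lie in its real span. So the lattice contains a strictly positive vector. Let $Z=1+o(1)$ be a monomial with that exponent. The nonnegative vectors in the span form a rational polyhedral cone. Choose monomials $z_1,\dots,z_h=1+o(1)$ whose exponents are nonzero and generate this cone. Let $U$ consist of $Z$, the $z_l$, and the monomials $u$ in the terms of the $\varphi_j$.

*Step 1: a common factor.* Write $\xi^\pm=\max(\pm\xi,0)$. For a large integer $K$ and all $u\in U$, the pairs

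$$Z,\quad z_l,\quad uZ^K,\quad \xi_i^+Z^K$$

are ratios, and $Z^{-1}$, $uZ^{-K}$ and $\xi_i^-Z^{-K}$ are reverse ratios. All are $O(1)$. Each is built by Lemma 1(a) from members of $S$ and possibly one further numerator, which is at most a monomial of degree one. By the formulas in Lemma 1(a), all their denominators are therefore at least some monomial $D$ of degree one.

Choose a degree-zero monomial $e=O(1)$ with $e\max_{s\in S}|s|=O(D)$. For large $K'$, write $eZ^{K'}=P_1/N_1$ and $Z^{K'}/e=P_2/N_2$ as ratios. Lemma 1(a) gives $Z^{2K'}=T_0/T_0'$ with $T_0\le P_1,P_2$ and $T_0'\le N_1,N_2$. Here $T_0\asymp T_0'$ and $T_0=O(\max_s|s|)$. Put $T=T_0eZ^{K'}$ and $T'=T_0'eZ^{-K'}$. These are tight, and Lemma 1(b) gives

$$T\in\Gamma,\qquad -T'\in\Gamma,\qquad T/T'=Z^k\ \ (k=4K'),\qquad T,T'=O(D).$$

By Lemma 1(b), we may multiply $T$ repeatedly by the listed ratios, and $-T'$ by the listed reverse ratios, without leaving $\Gamma$. In particular, we may enlarge $K$ to a multiple of $k$.

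*Step 2: a ring.* The idea is that any subtraction can be absorbed by adding enough of a suitable increasing quantity. Put

$$B=T-T'+\sum_i\left(T\xi_i^+Z^K-T'\xi_i^-Z^{-K}\right).$$

Each signed summand is in $\Gamma$. Let $\mathcal S$ be the convex cone of pairs $p=O(1)$ such that $LB+Tp\in\Gamma$ for some real $L\ge0$. Any larger $L$ then works too. Let $\mathcal F$ be the vector space of those $p$ that have a standard part and satisfy $\pm p\in\mathcal S$. Each summand of $B$, divided by $T$, is in $\mathcal F$. In particular $1$ and $Z^{-k}$ are in $\mathcal F$.

Suppose that $p\in\mathcal S$, that $|p|\le C$ with $C$ real, and that $p'\in\mathcal F$ is $1+o(1)$. Use the first game in (1) with

$$a=T(p+C),\qquad d=Tp',\qquad -N=a+d-(2C+2)T.$$

For large $L$, adding $LB$ to all four entries puts them in $\Gamma$, and it adds $LB$ to the value. Hence $(p+C)p'\in\mathcal S$, and so

$$pp'\in\mathcal S. \tag{2}$$

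The $L$ obtained for $pp'$ is at most a constant, depending only on $C$, times the sum of those for $p$, $\pm p'$ and $\pm1$.

It follows that $\mathcal F$ is a ring. Using both games in (1) with $a=d=T$ and $N=3Tp'-2T$ shows in the same way that $1/p'\in\mathcal F$. Hence $Z^{\pm k},Z^{\pm K}\in\mathcal F$, and so $\xi_i^\pm\in\mathcal F$. For $u\in U$, both $uZ^K$ and $-uZ^{-K-k}$ are in $\mathcal S$, so (2) gives $u\in\mathcal F$.

Let $\mathfrak m$ be the set of $o(1)$ elements of $\mathcal F$, and let $\mathfrak m^2$ be the set of finite sums of products of two of them. For $p,p'\in\mathfrak m$ and a large real $H$, apply (2) to $1+Hp$ and $1+Hp'$, and subtract $1+Hp+Hp'$. This gives $C'HB+H^2Tpp'\in\Gamma$, with $C'$ independent of $H$. Hence

$$\varepsilon B+Tp\in\Gamma\qquad\text{for all }p\in\mathfrak m^2\text{ and all real }\varepsilon>0. \tag{3}$$

*Step 3: first-order terms.* Write $\equiv$ for congruence modulo $\mathfrak m^2$. Let $\mathcal K$ be the convex cone of those $p\in\mathfrak m$ that are congruent to some $p'$ with $Tp'\in\Gamma$. By Step 1, it contains each $\xi_i$, and it contains $\pm u$ whenever $u\in U$ is $o(1)$. For every integer $H\ge0$ it also contains

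$$z_l^H-Z^{-k}\equiv H(z_l-1)+k(Z-1).$$

Finally, $B/T\equiv k(Z-1)+\sum_i\xi_i$.

Write the $S$-gradient of $\varphi_j$ as $c_0k(Z)+\sum_lc_lk(z_l)$, with $c_0>0$ and $c_l\ge0$. On the group generated by the $u\in U$ with $u\asymp1$, the class of $u/\operatorname{st}u-1$ is additive in the exponent of $u$. Since $\varphi_j=o(1)$, its terms $\pm u$ with $u\asymp1$ therefore sum to a pair congruent to

$$c_0(Z-1)+\sum_lc_l(z_l-1).$$

Its terms $\pm u\xi_i$ are together congruent to a combination of all the $\xi_i$ with positive coefficients. Its remaining terms are in $\mathcal K$. Taking $H$ large, we conclude that $\varphi_j-\varepsilon B/T\in\mathcal K$ for some real $\varepsilon>0$. By (3),

$$\text{if }p\equiv\varphi_j,\text{ then }Tp-\varepsilon B\in\Gamma\text{ for some real }\varepsilon>0. \tag{4}$$

For such $p$, the pair $Tp$ is in $\Gamma$. It has nonzero coordinates by (B), because $B-T\in\Gamma$.

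By (4), both $T(H\varphi_1-1)$ and $T(H\varphi_1+2-Z)$ are in $\Gamma$ for large $H$. Put

$$N=T(1-H\varphi_1),\qquad c=3H,\qquad P=N(1+c\varphi_1)/Z.$$

Then $-N\in\Gamma$ and $N\varphi_j/T\equiv\varphi_j$. Also $P/T-(H\varphi_1+2-Z)\equiv H\varphi_1$, so $P\in\Gamma$ by (4). □

### 3.3 Changing scale

We need some bookkeeping for quantities of very different sizes. The weights introduced below are positive elements of $F$. They serve only to measure sizes, and never enter a formula.

A *frame at scale* $\delta>0$ consists of:

- a family $S$ as above, possibly empty;
- finitely many *variables* $x_a\in\Gamma$, with nonzero coordinates and with *weights* $w_a$ such that $w_ax_a=O(\delta)$;
- if $S$ is nonempty, an identity
$$Z=1+u_0x_0, \tag{5}$$
where $Z$ is a monomial of degree zero with strictly positive exponent, $x_0$ is a variable, and $u_0$ is a monomial of degree $-1$ with $\delta u_0=o(w_0)$.

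An *affine form* $f$ of weight $w$ is a finite formal sum of terms of two kinds. The first are *constant terms* $\pm u$, with $u$ a monomial of degree one and $wu=O(\delta)$. The second are terms $\pm ux_a$, with $u$ of degree zero and $wu=O(w_a)$. The *gradient* $\nabla f$ has $a$th coordinate $\sum\pm\operatorname{st}(wu/w_a)$, summed over the terms in $x_a$. A list of forms $f_j$ with weights $w_j$ is *positive* if every coordinate $\gamma_a$ of $\sum_j\nabla f_j$ is positive.

A frame is *tight* if each $w_ax_a/\delta$ has a standard part, which we denote by $\theta_a^0$.

**Lemma 4.** *Let a list of affine forms be positive, and put $\sigma=\sum_jw_jf_j$. If $\sigma(\alpha)-\sigma(\beta)\ge-o(\delta)$, then the frame is tight and $\sigma(\alpha)-\sigma(\beta)=o(\delta)$.*

*Proof.* Since monomials are tight,
$$\sigma(\alpha)-\sigma(\beta)=\sum_a\gamma_aw_a\big(x_a(\alpha)-x_a(\beta)\big)+o(\delta).$$
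By (A), each summand is at most $o(\delta)$. So each is $o(\delta)$. □

In a tight frame, call $x_a$ *large* if $\theta_a^0\ne0$, and *small* otherwise. Large variables are tight. Let $S^*$ consist of $S$ and the large variables.

A general *form* $f$ of weight $w$ is a finite formal sum of terms $\pm u\prod_ax_a^{k_a}$. Here the product is over small variables, the $k_a$ are nonnegative integers, $u$ is a monomial in $S^*$ of degree $1-\sum k_a$, and

$$wu\prod_a(\delta/w_a)^{k_a}=O(\delta). \tag{6}$$

The *order* of the term is $\sum k_a$.

In $wf/\delta$, substitute $x_a=\delta\theta_a/w_a$ for every variable, and take standard parts of the coefficients. The result is a real Laurent polynomial $\bar f(\theta)$, with $\operatorname{st}(wf/\delta)=\bar f(\theta^0)$. Put $\nabla f=\nabla\bar f(\theta^0)$. This agrees with the definition for affine forms, and positivity of a list is defined as before.

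**Lemma 5.** *In a tight frame at scale $\delta$, consider a positive list of forms $f_j$ whose terms have order at most one. Suppose that $w_jf_j=O(\delta')$ for all $j$, where $0<\delta'=o(\delta)$. Then there is a frame at scale $\delta'$ such that:*

*(a) its family contains $S^*$, and its variables include, with the same weights, all old variables with $w_ax_a=O(\delta')$;*

*(b) the value of each $f_j$ is given by an affine form of weight $w_j$, and these forms, together with some affine forms of value zero, make up a positive list.*

*Proof.* We describe a step that lowers the scale, and then show that finitely many steps suffice. Assume first that some term $\pm u$ of order zero, in some $f_j$, has $w_ju\asymp\delta$. In what follows, monomials are monomials in $S^*$.

*Replacing weights by monomials.* Call the forms and the small variables *nodes*. Put two nodes in the same *class* if the quotient of their weights is $\asymp$ a monomial of degree zero. The *main class* consists of the nodes $\nu$ for which $w_\nu/\delta$ is $\asymp$ a monomial of degree $-1$. It contains every form that has a term of order zero with $w_ju\asymp\delta$.

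For each term $\pm ux_a$ of $f_j$ with $j$ and $a$ in different classes, draw an arc from the class of $j$ to that of $a$, with *gain* $w_ju(\alpha)/w_a$. If $x_0$ is small and outside the main class, draw an arc from the main class to its class, with gain $\delta u_0(\alpha)/w_0$. All gains are $o(1)$.

Let $H$ be a large real number. For each class, let $\mu$ be the maximum, over paths from the main class to it, of the product of the gains times $H^{\text{length}}$. The maximum is attained on a simple path. So $\mu=1$ on the main class and $\mu=o(1)$ elsewhere. Classes that cannot be reached are left out of the sum $\Phi$ below.

For each reachable node there is a monomial $w_\nu'$ of degree $-1$ with

$$w'_\nu=(1+o(1))\,\mu\,w_\nu/\delta.$$

Indeed, this holds in the main class, it passes along the arcs of a maximizing path, and it passes between nodes of one class. Put $\xi_a=w_a'x_a$, and

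$$\Phi=\sum_jw_j'f_j+K(Z-1-u_0x_0).$$

The last summand has value zero by (5), and it is omitted if $S$ is empty. Then $\Phi$ is an expression over $S^*$, with value $O(\delta'/\delta)$. We claim that it is increasing for suitable real $K$ and $H$.

Among the $w_j'f_j$, only those of the main class contribute to the $S^*$-gradient. The exponent of $w_j'$ contributes nothing, because it is multiplied by $\operatorname{st}(w_j'f_j)=0$. So the coordinate at a large variable $x_a$ is $|\theta_a^0|\gamma_a>0$. The coordinates at $S$ do not depend on $H$, and they are positive when $K$ is large.

Now consider the slope at $\xi_a$. The forms in the class of $a$ contribute $\gamma_a$. Each term from another class contributes at most $1/H$ in absolute value, and $Ku_0x_0$ contributes at most $K/H$. So all slopes are positive when $H$ is large. This proves the claim.

*The new frame.* Number the forms of the main class $1,\dots,q$. For a small real $\varepsilon>0$, the expressions

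$$\varphi_j=\Phi+\varepsilon w_j'f_j\quad(j\le q),\qquad \psi_a=\varphi_1-\varepsilon\xi_a\quad(a\text{ in the main class})$$

are increasing. Apply Lemma 3 to all of them. The new family is $S^*$ together with $P$ and $-N$. The new variables are the old small variables, together with

$$X_j=N\varphi_j,\qquad X_a'=N\psi_a,$$

each of weight $\omega=\delta/N(\alpha)$. The identity in Lemma 3, whose right side is $1+(c/N)X_1$, serves as (5) at any scale that is $o(\delta)$.

The new list has three parts:

- the forms outside the main class, which are now affine;
- the forms $X_1,\dots,X_q$, with weight $\lambda\omega$, where $\lambda=1/(q+\varepsilon)$;
- the forms $X_a'-X_1+\varepsilon Nw_a'x_a$, which have value zero, with weight $\eta\omega$ for a small real $\eta>0$.

This list is positive. A variable outside the main class keeps its coordinate $\gamma_a$, which came from the forms of its own class. A small variable of the main class receives $\eta\varepsilon$, and $X_a'$ receives $\eta$. Each $X_j$ receives $\lambda$, less a multiple of $\eta$ when $j=1$. All weighted values in the list are $O(\delta')$.

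*Recovering the old list.* Let $E=\sum w_j'f_j$, summed over the reachable forms outside the main class. Summing the definitions of the $\varphi_j$ gives the following identities between values:

$$\Phi=\lambda\Big(\sum_{j\le q}X_j/N+\varepsilon E\Big),\qquad w_j'f_j=\frac{X_j/N-\Phi}{\varepsilon},\qquad \sum_{j\le q}w_j'f_j=\Phi-E.$$

So each of $f_1,\dots,f_q$ is a combination of members of the new list. The coefficients are signed sums of degree-zero monomials, and after weighting these monomials are $O(1)$. In $\sum_{j\le q}w_jf_j$, the weighted coefficient of each form $X_j$ is $1+o(1)$, and that of each retained form is $o(1)$. Hence (b) for the new list implies (b) for the old list, by substitution.

*Termination.* Define the *size* of a variable as the larger coordinate of $|w_ax_a|$. Let $\delta_1$ be the maximum of $\delta'$, the sizes of the variables in the new frame, and the weighted constant terms of the new list. Then $\delta_1=o(\delta)$, and we have a frame at scale $\delta_1$. If $\delta_1=O(\delta')$, we are done. Otherwise the frame is tight by Lemma 4, and we repeat the step.

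The assumption made at the start holds at every repetition. Indeed, $\delta_1$ is attained by a constant term or by a large variable, and by positivity every large variable occurs in a term of the required kind. If the assumption fails initially, there are for the same reason no large variables. The forms are then already affine, and we pass directly to $\delta_1$.

Count the distinct orders of magnitude among those sizes that are not $O(\delta')$. The $X_j$ have size $O(\delta')$, and each $X_a'$ has size $O(\delta')$ or the order of magnitude of $x_a$. So the count never rises, and it falls at each step that has a large variable. At a step with no large variable, the number of forms that have a constant term falls. The process therefore stops. A variable of size $O(\delta')$ is small at every step, which gives (a). □

### 3.4 Elimination

*Proof of Theorem 2.* Suppose that the theorem fails, and take $\alpha,\beta$ from Lemma 2. Choose mixed strategies $s,t$ with $s^\top\alpha>0$ and $\beta t<0$. Delete the rows with $s_i=0$ and the columns with $t_j=0$. Put

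$$w_{ij}=s_it_j,\qquad \rho=\sum_{i,j}w_{ij}(\alpha_{ij}-\beta_{ij})>0.$$

For a matrix $y$ of pairs, indexed by some of the remaining rows and columns, write $R_i=\sum_jw_{ij}y_{ij}$, $C_j=\sum_iw_{ij}y_{ij}$ and $\sigma=\sum_iR_i$. A *position* consists of such a matrix and a frame at a scale $\delta$ with $\rho=O(\delta)$, subject to three conditions.

1. We have $C_j(\alpha)=O(\rho)$ and $R_i(\beta)=O(\rho)$ for all $i,j$, and $\sigma(\alpha)-\sigma(\beta)=(1+o(1))\rho$.
2. Each entry is $y_{ij}=f_{ij}+r_{ij}$, where $f_{ij}$ is an affine form of weight $w_{ij}$. The *remainder* $r_{ij}$ is a finite sum of terms $\pm u\prod x_a^{k_a}$, with $k\ge0$, $\sum k_a\ge2$, and $u$ a monomial in $S$ of degree $1-\sum k_a$. For these terms, the left side of (6) with $w=w_{ij}$ is $o(\delta)$.
3. The $f_{ij}$, together with some affine forms of value zero, make up a positive list.

There is an initial position. Take $S$ empty, take the pairs $y_{ij}=(\alpha_{ij},\beta_{ij})$ as variables with weights $w_{ij}$, and let $\delta$ be their largest size. Condition 1 holds because the $C_j(\alpha)$ and the $-R_i(\beta)$ are positive and sum to $\rho$.

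We show that every position leads to another. The weighted remainders are $o(\delta)$. So Lemma 4 shows that the frame is tight and that

$$\rho=o(\delta). \tag{7}$$

Each $y_{ij}$ is then a form, with $\nabla y_{ij}=\nabla f_{ij}$. By condition 1 and (7), each of $R_i$, $C_j$ and $\sigma$ is $o(\delta)$ in one coordinate. Divided by $\delta$, each has a standard part, so each is $o(\delta)$ in both coordinates.

*Pivoting.* Suppose that $w_{kl}y_{kl}\asymp\delta$ for some entry. Then $y_{kl}$ has a term of order zero of the same magnitude. Hence there is a signed monomial $D$ in $S^*$, of degree one, with $y_{kl}/D=1+o(1)$. Delete row $k$ and column $l$, and replace the other entries by

$$y_{ij}'=\frac{y_{ij}y_{kl}-y_{il}y_{kj}}{D}.$$

Since $w_{ij}w_{kl}=w_{il}w_{kj}$, this is a form of weight $w_{ij}$. The new sums are

$$C_j'=\frac{C_jw_{kl}y_{kl}-C_lw_{kj}y_{kj}}{w_{kl}D},\qquad
\sigma'=\frac{\sigma w_{kl}y_{kl}-R_kC_l}{w_{kl}D},$$

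and the formula for $R_i'$ is symmetric. Thus $C_j'(\alpha)$ and $R_i'(\beta)$ are $O(\rho)$, and $\sigma'=\sigma+o(\rho)$ in both coordinates. So condition 1 is preserved.

The formula for $\sigma'$ is an identity of formal sums, so it also holds for the associated real Laurent polynomials. Those of $\sigma$, $R_k$ and $C_l$ vanish at $\theta^0$. By the product rule, $\sum\nabla y_{ij}'=\sum\nabla y_{ij}$. So positivity is preserved too. Continue to pivot until $w_{ij}y_{ij}=o(\delta)$ for all entries. Condition 1 ensures that the matrix never becomes empty.

*Descending.* Now split each entry anew as $f_{ij}+r_{ij}$, where $r_{ij}$ collects the terms of order at least two. Then $w_{ij}r_{ij}=o(\delta)$ and $\nabla r_{ij}=0$. Let $\delta'$ be the maximum of

- $\rho$,
- the coordinates of all the $|w_{ij}f_{ij}|$, and
- the sizes of the small variables that occur in some $r_{ij}$.

Then $\delta'=o(\delta)$. Apply Lemma 5 to the $f_{ij}$ and the forms of value zero. The variables in the remainders survive, by part (a). For a term of order $d\ge2$, the left side of (6) at the new scale is $O(\delta)(\delta'/\delta)^d=o(\delta')$. So we have a position at scale $\delta'$.

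In this new position, (7) gives $\rho=o(\delta')$. Hence the maximum that defines $\delta'$ is attained by an entry or by a variable of a remainder. In the first case, the next round includes a pivot, and the matrix shrinks. In the second case, that variable is large in the next round. If this round has no pivot, its terms of order at least two all come from the present remainders, so the next remainders contain strictly fewer variables.

Thus, from the second position onward, each round lowers the number of rows, or keeps it and lowers the number of variables in the remainders. This cannot continue forever. Yet every position has a successor, a contradiction. □

**Remark 1.** The protocol depends only on $m$ and $n$, while the strategies depend on $M$. Since each player can force termination while playing nearly optimally, the value is $\operatorname{val}M$ whatever payoff is assigned to endless play. Theorem 1 does not assert that exactly optimal strategies exist.

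**Remark 2.** The $2\times2$ move cannot be replaced by anything smaller in Theorem 2. If one player has a single action at every node, the formula is piecewise linear. But by (1), the set of $2\times2$ matrices with value zero is not a finite union of polyhedra.

**Remark 3.** Consider a finite discounted zero-sum stochastic game (Shapley, 1953). Replace the simultaneous move at each state by the protocol, and apply the reward, the transition and the discount factor whenever a cell is reached. The value is unchanged. To see this, let a player use at each state the strategy of Theorem 1 for Shapley's auxiliary matrix, whose entries are the reward plus the discounted continuation value. Every stage then ends almost surely, and the player loses at most $\varepsilon$ per stage. The same protocols work for all rewards, transition probabilities and discount factors.

**Remark 4.** The proof uses compactness and gives no bound on the size of $G$. For a fixed shape of formula, however, the existence of suitable positive constants is a sentence in the theory of real closed fields. By Tarski (1951), the constants may be taken algebraic, and $G$ can in principle be found by searching through all shapes.

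**Remark 5.** Restarts turn a formula for the sign into a game for the value. We do not know whether they can be dispensed with when $m,n\ge3$.

## 4 Addendum: A Linear Programming Perspective

A system $Ax<b$, $x\ge0$ can only become harder to solve when an entry of $A$ rises or an entry of $b$ falls. The classical elimination methods do not respect this monotonicity. A Fourier–Motzkin step or a simplex pivot produces coefficients that rise with some of the data and fall with others. Theorem 2 shows that this can be avoided. With $G$ the formula of the appropriate size, the following statements hold for all real data.

(1) The system $Mx<0$, $x\ge0$ is solvable if and only if $G(M)<0$. The system $M^\top y>0$, $y\ge0$ is solvable if and only if $G(M)>0$.

(2) There is an $x\ge0$ with $Ax<b$ and $c^\top x>v$ if and only if

$$G\begin{bmatrix}A&-b\\-c^\top&v\\0&-1\end{bmatrix}<0.$$

(3) An LP problem has a saddle point if and only if the protocol of Theorem 1, played for the payoffs of its Brooks–Reny game, has value zero.

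Statement (1) is Theorem 2 and the definition of the value. Statement (2) follows from (1) by dividing by the last coordinate of the solution, which the last row forces to be positive. Neither needs a solution bound, and in both every intermediate quantity is monotone in the data. Statement (3) combines Theorem 1 with Theorem 1 and Remark 3 of Brooks and Reny (2023), and it uses their solution bound in the payoffs.
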